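# Undecidability of the Extension Property for Cardinal Direction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Cardinal Direction Calculus (CDC) describes directions between connected plane regions. Zhang, Liu, Li and Ying proved that consistency of CDC networks is NP-complete, and that a consistent network has a solution on a grid of linear side length. This paper shows how little can be added to the consistency problem before decidability is lost. Given a network, in which some pairs may be unconstrained, and $k$ of its variables, we ask whether every solution of the subnetwork on these variables extends to the whole network. The problem is NP-complete for $k\le 1$ and $\Pi^1_1$-complete for every $k\ge 2$. If all specified constraints are basic, it is undecidable for $k=2$ and $\Pi^1_1$-complete for $k\ge3$. The undecidability for $k=2$ persists when the two given regions are simple digital regions, and no computable function bounds the grid needed for a counterexample. In particular, it is undecidable whether two possibly incomplete basic networks define the same binary relation.

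## 1 Introduction

Qualitative spatial reasoning represents information about extended objects by finitely many relations. For directions, one of the most expressive models is the Cardinal Direction Calculus (CDC) of Goyal and Egenhofer [3]. It replaces the reference object by its bounding box, and records which of the nine resulting tiles are met by the primary object. Because the primary object keeps its shape, the decidability of reasoning with CDC is not obvious.

Zhang, Liu, Li and Ying [11] settled the consistency problem. They showed that a consistent network on $n$ variables has a solution made of pixels in a $2n\times 2n$ grid. From this they obtained a cubic algorithm for complete basic networks, and NP-completeness in general. They also used the algorithm to compute weak composition, that is, to decide for basic relations $\alpha,\beta,\gamma$ whether *some* instance of $\gamma$ extends to a solution of
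$$\{u\,\alpha\,w,\quad w\,\beta\,v,\quad u\,\gamma\,v\}.\tag{1}$$

To know whether $\gamma$ is contained in the true composition $\alpha\circ\beta$, one must ask whether *every* instance of $\gamma$ extends. The same question can be asked of any network and any $k$ of its variables. We call it the *extension problem* $\mathrm{EXT}_k$. It asks whether these variables can be instantiated first with no risk of backtracking, as in Freuder's $(i,j)$-consistency [2]. Equivalently, it asks whether the remaining variables can be discarded without losing information about these $k$. The case $k=0$ is consistency. For the Interval and Rectangle Algebras the problem is decidable for every $k$, since each instance is a sentence about the order of the reals.

This paper determines the complexity of $\mathrm{EXT}_k$ for CDC. Networks may leave pairs of variables unconstrained.

| | $k\le1$ | $k=2$ | $k\ge3$ |
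|---|---|---|---|
| arbitrary constraints | NP-complete | $\Pi^1_1$-complete | $\Pi^1_1$-complete |
| basic constraints | NP-complete | undecidable | $\Pi^1_1$-complete |

So the decidability theorem of [11] survives one universally quantified region but not two. A $\Pi^1_1$-complete set is not arithmetical, so no effective proof system derives exactly the positive instances, or exactly the negative ones. Undecidability itself does not depend on pathological shapes. For basic networks and $k=2$ it holds when the given regions are simple digital regions, and the grid bound of [11] then has no computable counterpart.

Several neighbouring questions have been studied. Skiadopoulos and Koubarakis [10] investigated composition of cardinal directions, and Li and Ying [7] compared true and weak composition in RCC8. The work closest to ours is that of Liu and Li [8]. They introduced relations defined by incomplete basic networks with auxiliary variables, and used them to prove that consistency of such networks is NP-complete. Cohn, Li, Liu and Renz [1] studied consistency for CDC combined with RCC8. Undecidability is known for richer spatial languages, such as topological constraints with Boolean operations and connectedness [6] and modal logics of RCC8 relations, where $\Pi^1_1$-hardness also occurs [9]. Reduction from domino problems, which we use, is the usual method for such results. We know of no earlier undecidability result for CDC alone.

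Section 2 fixes notation and treats $k\le1$. Section 3 shows what networks can say about the sides of boxes. Section 4 translates domino problems into problems on integer sequences. Sections 5 and 6 prove the lower bounds for two and three given regions, and Section 7 carries lower bounds over to two variants of CDC. Section 8 concludes.

## 2 Cardinal Direction Calculus and the Extension Problem

### 2.1 Basic Notions

A *region* is a bounded nonempty regular closed subset of the plane. A region $a$ is *connected* if its interior $a^\circ$ is connected, *simple* if it is homeomorphic to a closed disk, and *digital* if it is a union of unit squares with integer corners. Until Section 7, variables range over connected regions.

The minimum bounding rectangle (mbr) of $a$ is $\mathcal M(a)=I_x(a)\times I_y(a)$, where $I_x(a)=[x^-(a),x^+(a)]$ and $I_y(a)=[y^-(a),y^+(a)]$. We call these four numbers the *sides* of $a$. A *box* is a region equal to its mbr. For nondegenerate closed intervals, $I\Subset J$ means $I\subseteq J^\circ$.

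The side lines of $\mathcal M(b)$ cut the plane into nine closed tiles $NW(b),N(b),\dots,SE(b)$, with $O(b)=\mathcal M(b)$ in the middle. We write $\mathsf{dir}(a,b)$ for the set of names of the tiles that meet $a^\circ$. It depends on $b$ only through $\mathcal M(b)$. Since $a^\circ$ is open, it meets a tile iff it meets the interior of that tile.

The possible values of $\mathsf{dir}(a,b)$ are the *basic relations*. They are the nonempty sets of tiles that are 4-connected, that is, connected through shared edges [11, Prop. 2]. We write $O{:}S$ for $\{O,S\}$, and so on, and $\omega$ for the set of all nine tiles. A *CDC relation* is a union of basic relations.

Two elementary facts will be used throughout.

- If $a$ is connected, the projections of $a^\circ$ are $I_x(a)^\circ$ and $I_y(a)^\circ$.
- Each point of $a^\circ$ is the centre of arbitrarily small boxes $h\subseteq a^\circ$, and these satisfy $\mathsf{dir}(a,h)=\omega$.

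A *network* has finitely many variables and at most one constraint $v\,\delta\,w$ for each ordered pair of distinct variables. Here $v$ is the primary variable and $w$ the reference variable. The network is *basic* if each such $\delta$ is basic. As in [8], and unlike in [11], a basic network need not be complete.

**Definition 1** (obstruction, extension problem). Let $\mathcal N$ be a network in which $k$ variables are marked as *given*. An *obstruction* is an assignment to the given variables that satisfies the constraints among them but does not extend to a solution of $\mathcal N$. The problem $\mathrm{EXT}_k$ asks whether $\mathcal N$ has no obstruction.

Adding an unconstrained given variable reduces $\mathrm{EXT}_k$ to $\mathrm{EXT}_{k+1}$.

**Lemma 1.** *$\mathrm{EXT}_k$ is in $\Pi^1_1$ for every $k$.*

*Proof.* See Appendix A. □

### 2.2 One Given Region

**Theorem 1.** *$\mathrm{EXT}_0$ and $\mathrm{EXT}_1$ are NP-complete, both for arbitrary and for basic networks.*

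*Proof.* For $\mathrm{EXT}_0$ this is [11, Thm. 5] and [8, Cor. 1]. It remains to put $\mathrm{EXT}_1$ in NP.

Call a basic relation *rectangular* if it is the product of a set of rows and a set of columns. The relation of a box to any region is rectangular. A connected region meets the same rows and columns as its mbr. Hence a rectangular $\mathsf{dir}(a,b)$ equals $\mathsf{dir}(\mathcal M(a),b)$.

Let $v$ be the given variable. Form $\mathcal N'$ by deleting all non-rectangular basic relations from the constraints with primary variable $v$. We claim that $\mathcal N$ has no obstruction iff $\mathcal N'$ is consistent. If there is no obstruction, a box extends, and this gives a solution of $\mathcal N'$.

Conversely, take a solution of $\mathcal N'$ and replace the value of $v$ by its mbr $m$. This is still a solution. Let $a$ be any connected region and $Q\subseteq a^\circ$ a box. Apply increasing homeomorphisms to the two axes so that $m$ becomes $\mathcal M(a)$, and every side line of the solution that crosses $m^\circ$ becomes a line crossing $Q^\circ$. All relations are preserved. Every tile that now meets $\mathcal M(a)^\circ$ also meets $Q$. So we may replace $\mathcal M(a)$ by $a$. □

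## 3 Side Formulas and Patterns

### 3.1 Side Formulas

**Definition 2** (side formula). An *atom* is a strict inequality between two sides of variables, both on the same axis. A *side formula* is built from atoms by $\wedge$ and $\vee$.

**Lemma 2.** *From a side formula $\Phi$ one can compute a basic network $\mathcal N_\Phi$ with the following properties. The variables of $\Phi$ occur in it only as reference variables. An assignment to them extends to a solution of $\mathcal N_\Phi$ iff it satisfies $\Phi$. In that case the new variables can be given simple values.*

*Proof.* Below, $z$ is always a new variable and $K$ a sufficiently large number.

*Atoms between distinct variables $p,q$.* By symmetry we consider only the $x$-axis.

- For $x^-(p)<x^-(q)$, use $z\,(N{:}NE{:}O{:}E{:}S{:}SE)\,p$ and $z\,\omega\,q$. These imply $x^-(p)\le x^-(z)<x^-(q)$. Conversely, take $z=[x^-(p),K]\times[-K,K]$. Atoms comparing two right sides are mirror images of this one.
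- For $x^+(p)<x^-(q)$, use $z\,(NE{:}E{:}SE)\,p$ and $z\,(NW{:}W{:}SW)\,q$. These imply $x^+(p)\le x^-(z)<x^+(z)\le x^-(q)$. Conversely, take $z=[x^+(p),x^-(q)]\times[-K,K]$.
- For $x^-(p)<x^+(q)$, impose $x^-(p)<x^-(z)$ and $x^+(z)<x^+(q)$ by the first case.

*Non-containment.* Following an idea from [8, Prop. 1], consider $z\,\omega\,p$ and $z\,(\omega\setminus\{O\})\,q$. These imply $\mathcal M(p)\not\subseteq\mathcal M(q)$. Conversely, suppose $\mathcal M(p)\not\subseteq\mathcal M(q)$. Remove from $[-K,K]^2$ the box $\mathcal M(q)$ and a sufficiently thin vertical slit joining it to the top edge. The closure of the remainder is a simple region satisfying both constraints.

Non-containment is the disjunction of four *alternatives*, which we call left, bottom, right and top:
$$x^-(p)<x^-(q),\quad y^-(p)<y^-(q),\quad x^+(q)<x^+(p),\quad y^+(q)<y^+(p).$$

*Clauses.* Consider a clause $\bigvee_{i=1}^n(s_i<t_i)$. Take new variables $p_i,q_i$ with $\mathcal M(p_i)\not\subseteq\mathcal M(q_i)$, and impose the following atoms.

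- If $s_i,t_i$ are on the $x$-axis, impose $s_i<x^-(p_i)$ and $x^-(q_i)<t_i$. The left alternative of pair $i$ then implies $s_i<t_i$. On the $y$-axis, use the bottom alternative in the same way.
- For odd $i<n$, impose $x^+(p_i)<x^+(q_{i+1})$ and $x^+(p_{i+1})<x^+(q_i)$. We call this *link $i$*. It allows the right alternative for either one of the pairs $i,i+1$, but not for both. For even $i<n$, link the top alternatives in the same way.
- Exclude every other alternative by imposing the reverse strict inequality.

If the clause is false, each of the $n$ pairs needs a link of its own. There are only $n-1$ links, so there is no solution.

Suppose $s_j<t_j$. Choose the left and bottom sides so that they satisfy their atoms and pair $j$ uses its left or bottom alternative. Let link $i$ serve pair $i$ if $i<j$, and pair $i+1$ otherwise. Different links involve different sides. The new right and top sides are compared only with one another, so they can be taken larger than all left and bottom sides. This gives boxes $p_i,q_i$ as required.

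Finally, put $\Phi$ in conjunctive normal form and take the union of the networks for its clauses. □

### 3.2 Patterns

**Definition 3** (type, pattern). A *type* is a pair $(v,\delta)$ of a given variable and a CDC relation. A variable $r$ of this type ranges over the boxes satisfying $v\,\delta\,r$. A *pattern* is built from atoms on given and typed variables by $\wedge$, $\vee$ and existential quantification of typed variables.

**Lemma 3.** *Let $\mathcal B$ be a network on the given variables, and $\Pi$ a pattern without free typed variables. Suppose that each type in $\Pi$ has nonempty range under every solution of $\mathcal B$. Then one can compute a network $\mathcal N$ whose subnetwork on the given variables is $\mathcal B$, and whose obstructions are exactly the solutions of $\mathcal B$ that falsify $\Pi$. If $\mathcal B$ and the types are basic, so is $\mathcal N$.*

*Proof.* Since the ranges are nonempty, all quantifiers can be renamed and moved to the front, leaving a side formula $\Phi$. Let $\mathcal N$ consist of $\mathcal B$, $\mathcal N_\Phi$, and a constraint $v\,\delta\,r$ for each variable $r$ of type $(v,\delta)$. Typed variables occur only as reference variables, so only their mbrs matter. Now apply Lemma 2. □

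## 4 From Dominoes to Integer Sequences

A *domino system* $\mathcal D$ consists of a finite set $T$, two relations $\mathrm{Hor},\mathrm{Ver}\subseteq T^2$, and an element $t_0\in T$. A *tiling* is a map $\tau:\mathbb N^2\to T$ with $(\tau(i,j),\tau(i+1,j))\in\mathrm{Hor}$ and $(\tau(i,j),\tau(i,j+1))\in\mathrm{Ver}$ for all $i,j$. It is *periodic* if there is $N\ge1$ with $\tau(i+N,j)=\tau(i,j+N)=\tau(i,j)$ for all $i,j$. It is *recurrent* if $\tau(i,0)=t_0$ for infinitely many $i$.

**Proposition 1.** *The existence of a periodic tiling is undecidable [4]. The existence of a recurrent tiling is $\Sigma^1_1$-complete [5].*

**Definition 4** (specification, model, orbit). A *specification* $\psi$ is built by $\wedge$ and $\vee$ from strict inequalities between variables $z_{e,i}$, where $1\le e\le d$ and $0\le i\le m$. An integer sequence $(A_n)_{n\ge0}$ is a *model* of $\psi$ if, for all $n_1,\dots,n_d\ge0$, the values $z_{e,i}=A_{n_e+i}$ satisfy $\psi$.

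Suppose $A_{n+1}=F(A_n)$ for an injective function $F$ on the set of values of $A$. We call $A$ a *finite orbit* if this set is $\{1,\dots,P\}$ for some $P$, and an *infinite orbit* if it consists of all positive integers.

**Lemma 4.** *From $\mathcal D$ one can compute specifications $\psi_{\rm per}$ and $\psi_{\rm rec}$ with the following properties.*

1. *If $\psi_{\rm per}$ has a bounded model, then $\mathcal D$ has a periodic tiling. If $\mathcal D$ has a periodic tiling, then some finite orbit is a model of $\psi_{\rm per}$.*
2. *If $\psi_{\rm rec}$ has a model, then $\mathcal D$ has a recurrent tiling. If $\mathcal D$ has a recurrent tiling, then some infinite orbit is a model of $\psi_{\rm rec}$.*

*Proof.* We first allow negation in specifications, and remove it at the end.

*Records.* We use a finite set of labels, numbered $1,\dots,\kappa$. Put $\sigma_n=1$ if $A_n<A_{n+1}$, and $\sigma_n=0$ otherwise. A position $n$ is a *record with label $\ell$* if
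$$\sigma_n\cdots\sigma_{n+\kappa+6}=0\,1^{5+\ell}\,0^{\kappa+1-\ell}.\tag{2}$$
Its *header* is $A_n,\dots,A_{n+\kappa+7}$. The next four entries are denoted by $p(n)$ and $q_f(n)$, where $f$ runs through three function symbols $\mathsf{rt},\mathsf{up},\mathsf{nx}$.

Put $L=\kappa+12$. Both specifications require exactly one record among any $L$ consecutive positions. So the record following $i$ is $i+L$. For records $i,j$ we use the abbreviation
$$f(i)=j\quad\text{for}\quad p(j)<q_f(i)\ \wedge\ \neg\big(p(j+L)<q_f(i)\big).\tag{3}$$
When the label of $i$ names a domino, we denote it by $t(i)$. The *grid conditions* are
$$\mathsf{rt}(i)=j\wedge\mathsf{up}(i)=k\wedge\mathsf{up}(j)=l\ \to\ \mathsf{rt}(k)=l,$$
$$\mathsf{rt}(i)=j\to(t(i),t(j))\in\mathrm{Hor},\qquad \mathsf{up}(i)=j\to(t(i),t(j))\in\mathrm{Ver}.$$
Suppose (3) defines functions on a set of records and the grid conditions hold there. Then $\mathsf{rt}$ and $\mathsf{up}$ commute, and each $i$ in the set gives a tiling $\tau_i(x,y)=t(\mathsf{rt}^x\mathsf{up}^y(i))$.

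*The specification $\psi_{\rm per}$.* The labels are the dominoes and a separator $\#$. Records not labelled $\#$ are *ordinary*. We require:

- the grid conditions for all ordinary records;
- $p(i)<p(i+L)$ for every ordinary $i$;
- for every separator $j$, that $j+L$ is ordinary, and that $p(j+L)<q_f(i)<p(j)$ for every ordinary $i$ and every $f$.

A bounded model has infinitely many separators, since otherwise $p$ would eventually increase forever. Let $j<j'$ be consecutive separators. The records strictly between them form a nonempty finite set. We have $p(j+L)<\dots<p(j')$, and the entries $q_f(i)$ of these records lie strictly between $p(j+L)$ and $p(j')$. Thus (3) defines functions on this set. As it is finite, $\mathsf{rt}^{2N}=\mathsf{rt}^N$ and $\mathsf{up}^{2N}=\mathsf{up}^N$ for some $N\ge1$. Then $(x,y)\mapsto\tau_i(x+N,y+N)$ is a periodic tiling.

*The specification $\psi_{\rm rec}$.* A label is a domino together with a bit, which says whether the record is *flagged*. For all records we require the grid conditions and:

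- $p(i)<p(i+L)<q_f(i)$ for every $f$;
- if $\mathsf{nx}(i)=j$, then $j$ is flagged and $t(j)=t_0$;
- if $i$ is flagged, $\mathsf{rt}(i)=j$ and $\mathsf{nx}(i)=k$, then $j$ is flagged, and $\mathsf{rt}(i)=k$ or $\mathsf{nx}(j)=k$.

In a model, the integers $p(i)$ increase without bound. So (3) defines functions on all records, with $f(i)>i$. There is a flagged record, and $\mathsf{rt}$ preserves flags.

For flagged $i$ we claim that $\mathsf{rt}^x(i)=\mathsf{nx}(i)$ for some $x\ge1$. Otherwise the last requirement gives $\mathsf{nx}(\mathsf{rt}^x(i))=\mathsf{nx}(i)$ for all $x$. The strictly increasing sequence $\mathsf{rt}^x(i)$ would then stay below $\mathsf{nx}(i)$, which is impossible. Applying the claim repeatedly shows that $\tau_i$ is recurrent.

*Construction of orbits.* Given a periodic tiling, take the torus $(\mathbb Z/N)^2$ with its two neighbour functions, and let $\mathsf{nx}$ be the identity. Number its elements $1,\dots,N^2$.

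Given a recurrent tiling $\tau$, take $\mathbb N^2$ with its two neighbour functions and flag the bottom row. Let $\mathsf{nx}(x,y)=(x',0)$, where $x'$ is least such that $x'>x+y$ and $\tau(x',0)=t_0$. Number the elements $1,2,\dots$ by antidiagonals, so that all three functions increase the number.

In either case, write for element $i$ a block of $L$ real numbers. Its header lies in $(i,i+1)$ and spells its label as in (2). Its $p$-entry is $i$, and its $q_f$-entry lies in $(f(i),f(i)+1)$. In the periodic case, append a separator block with $p$-entry $N^2+1$ and all other entries in $(N^2+1,N^2+2)$. Choose all these numbers distinct and concatenate the blocks. In the periodic case, repeat the result forever.

Between two consecutive words (2) there are only five letters $\sigma_n$. So runs of six or more ones occur only in headers, and the records are exactly the beginnings of blocks. All requirements now hold by construction. Each bounded interval contains finitely many of the values; in the recurrent case this follows from $f(i)>i$. Replacing each value by its rank gives a finite or infinite orbit, respectively.

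*Removing negation.* Each requirement is a Boolean combination of strict inequalities among the entries of at most four windows of length $2L$. Push negations to the inequalities and replace each $\neg(s<t)$ by $t<s$. This only strengthens the requirements, so models still yield tilings.

The orbits just built remain models. Their consecutive entries differ, so the tests for records and labels are unaffected. Once the positions concerned are records, every other comparison is between $p(i)$ and $p(i+L)$, or between a $p$-entry and a $q$-entry. These differ as well. □

## 5 Two Given Regions

The given variables $u,v$ will have values $a,b$. In the intended obstructions, $a$ is a thin diagonal that identifies the two axes, and the lower boundary of $b$ is the graph of $F$. A network cannot force these shapes. We therefore show that an integer sequence can be read off from any obstruction, whatever its shape.

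### 5.1 Probes

**Definition 5** (probe). A *probe* is a box $r$ of type $(u,\omega)$. It *covers* a number $y$ if $y\in I_y(r)^\circ$. For probes $r,r'$, the pattern $r\preceq r'$ says that there is a probe $s$ with $y^-(r)<y^+(s)$ and $y^-(s)<y^+(r')$.

Every probe satisfies $I_x(r)\Subset I_x(a)$ and $I_y(r)\Subset I_y(a)$. Put $Y=I_y(a)^\circ$. Since $a$ is connected, every $y\in Y$ is covered by a probe.

**Lemma 5.** *There is a nondecreasing map $\rho:Y\to\mathbb Z$ such that $r\preceq r'$ whenever $r$ covers $y$, $r'$ covers $y'$, and $\rho(y)\le\rho(y')$.*

*Proof.* Write $Y$ as the union of a two-way infinite chain of compact intervals, and subdivide each according to a Lebesgue number of its cover by probes. This gives an increasing sequence $(c_k)_{k\in\mathbb Z}$ with $Y=\bigcup_k[c_k,c_{k+1})$, such that each $[c_k,c_{k+1}]$ is covered by a single probe $s_k$. Put $\rho(y)=k$ on $[c_k,c_{k+1})$. If $k=\rho(y)\le\rho(y')$, then
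$$y^-(r)<y<y^+(s_k)\quad\text{and}\quad y^-(s_k)<c_k\le y'<y^+(r').\qquad\square$$

Fix $\varepsilon=1/16$. For a positive integer $n$, the *staircase* $D_n$ is the union of the squares $[i/32,(i+2)/32]^2$ with $0\le i\le32n-2$. It is a simple polygon with mbr $[0,n]^2$, and it lies in the band $|x-y|\le\varepsilon$. The staircase $D_\infty$ uses all $i\ge0$.

Unbounded sets such as $D_\infty$ are turned into regions by applying $t\mapsto t/(1+|t|)$ on both axes and taking the closure. We keep the original coordinates, allowing the value $\infty$. Thus $D_\infty$ is a simple region with mbr $[0,\infty]^2$.

We say that a probe *sits at* an integer $i$ if its four sides lie in $[i-3\varepsilon,i+3\varepsilon]$.

**Lemma 6.** *Let $a$ be a staircase. Any two sides of a probe differ by less than $2\varepsilon$. If $r$ sits at $i$, $r'$ sits at $j$, and $r\preceq r'$, then $i\le j$.*

*Proof.* Since $a^\circ$ meets $SE(r)$ and $NW(r)$,
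$$x^-(r)<x^+(r)<y^-(r)+\varepsilon<y^+(r)+\varepsilon<x^-(r)+2\varepsilon.$$
This gives the first statement. If $s$ witnesses $r\preceq r'$, then $i-3\varepsilon<y^+(s)<y^-(s)+2\varepsilon<j+5\varepsilon$. Hence $i<j+1/2$. □

### 5.2 Chains of Probes

Let $\mathrm{Start}(r)$ and $\mathrm{Step}(r,r')$ be patterns on probes, and let $\psi$ be a specification. Form $\psi^*$ by exchanging $\wedge$ and $\vee$ in $\psi$ and replacing each $z_{e,i}<z_{e',i'}$ by $r_{e',i'}\preceq r_{e,i}$. The pattern $\mathrm{Viol}(\psi)$ says that there are probes $r_{e,i}$, for $1\le e\le d$ and $-1\le i\le m$, such that
$$\psi^*\ \wedge\ \bigwedge_{e=1}^d\Big(\mathrm{Start}(r_{e,-1})\wedge\bigwedge_{i=0}^m\mathrm{Step}(r_{e,i-1},r_{e,i})\Big).$$

**Lemma 7.** *Let $r_0,r_1,\dots$ be probes such that $\mathrm{Start}(r_n)$ and $\mathrm{Step}(r_n,r_{n+1})$ hold for all $n$, and let $r_n$ cover $y_n$. If $\mathrm{Viol}(\psi)$ is false, then $(\rho(y_{n+1}))_{n\ge0}$ is a model of $\psi$.*

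*Proof.* The negation of $\psi$ is obtained by exchanging $\wedge$ and $\vee$ and replacing each $z<z'$ by $z'\le z$. Suppose it holds at $n_1,\dots,n_d$, and put $r_{e,i}=r_{n_e+i+1}$. By Lemma 5, each true inequality $\le$ yields the corresponding $\preceq$. So $\psi^*$ holds, and $\mathrm{Viol}(\psi)$ is true. □

**Lemma 8.** *Let $a$ be a staircase, and let an orbit $A$ with function $F$ be a model of $\psi$. Suppose that, whenever $\mathrm{Step}(r,r')$ holds,*

1. *if $\mathrm{Start}(r)$ holds, then $r'$ sits at a value of $A$;*
2. *if $r$ sits at a value $n$ of $A$, then $r'$ sits at $F(n)$.*

*Then $\mathrm{Viol}(\psi)$ is false.*

*Proof.* Given witnesses $r_{e,i}$, there are $n_1,\dots,n_d$ such that $r_{e,i}$ sits at $A_{n_e+i}$ for $0\le i\le m$. By Lemma 6, each true $\preceq$ in $\psi^*$ yields the corresponding $\le$. So $\psi$ fails at $n_1,\dots,n_d$, a contradiction. □

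For the rest of this section, $\mathrm{Start}(r)$ is the atom $y^-(r)<y^+(v)$. Let $\mu$ be a CDC relation none of whose basic relations contains the tile $S$. The pattern $\mathrm{Step}(r,r')$ says that there are $w$ of type $(v,\mu)$ and $h$ of type $(v,\omega)$ with
$$I_x(h)\Subset I_x(w)\Subset I_x(r),\qquad y^-(r')<y^-(w),\qquad y^+(h)<y^+(r').$$
For a nondegenerate closed interval $I$, put
$$\mathrm{low}(I)=\inf\{y:(x,y)\in b^\circ\text{ for some }x\in I\}.$$
Since $b^\circ$ is open, replacing $I$ by $I^\circ$ does not change this value.

**Lemma 9.** *Let $r,r'$ be probes.*

1. *If $\mathrm{Step}(r,r')$ holds, then $r'$ covers $\mathrm{low}(I)$ for some $I\Subset I_x(r)$.*
2. *Suppose $I\Subset I_x(r)$ and $r'$ covers $y=\mathrm{low}(I)$. If $I\times[y,K]$ has type $(v,\mu)$ for some $K$, then $\mathrm{Step}(r,r')$ holds.*

*Proof.* For (1), take $I=I_x(w)$. The set $b^\circ$ misses $S(w)$ and meets $h$, so $y^-(w)\le\mathrm{low}(I)\le y^+(h)$.

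For (2), take $w=I\times[y,K]$. There is a point of $b^\circ$ over $I^\circ$ at height less than $y^+(r')$. Let $h$ be a small box around it. □

### 5.3 Basic Networks

Let $\Lambda$ be the arch-shaped basic relation $SW{:}W{:}O{:}E{:}SE$. Take $\mathcal B=\{v\,\Lambda\,u\}$ and $\mu=\Lambda$. Under every solution of $\mathcal B$, the box $\mathcal M(a)$ has type $(v,\Lambda)$, so all our types have nonempty ranges.

The pattern $\mathrm{Drop}$ says that there are a probe $r$ and boxes $h,h'$ of type $(v,\omega)$ with
$$\mathrm{Start}(r),\qquad I_x(h)\Subset I_x(r),\qquad x^+(u)<x^-(h'),\qquad y^+(h)<y^+(h').$$
Let $\mathcal N_{\mathcal D}$ be the basic network given by Lemma 3 for $\mathrm{Drop}\vee\mathrm{Viol}(\psi_{\rm per})$.

**Lemma 10.** *If $\mathcal N_{\mathcal D}$ has an obstruction, then $\mathcal D$ has a periodic tiling.*

*Proof.* Let $(a,b)$ be an obstruction. Since $\mathsf{dir}(b,a)=\Lambda$, we have $y^+(b)\le y^+(a)$. Fix a box $h'\subseteq b^\circ\cap E(a)^\circ$ and put $\lambda=y^+(h')$. Then $y^-(a)<\lambda<y^+(b)$. The connected open set $b^\circ$ contains a path from $SW(a)$ to $SE(a)$. Its maximum height $\lambda'$ is less than $y^+(b)$.

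Let $r$ be a probe satisfying $\mathrm{Start}$. Choose $I\Subset I_x(r)$ and put $y=\mathrm{low}(I)$. The path crosses the vertical strip over $I$, so $y\le\lambda'$. If $y<\lambda$, a small box $h$ around a low point of $b^\circ$ in this strip would make $\mathrm{Drop}$ true. Hence $y\in[\lambda,\lambda']\subseteq Y$.

Consider $w=I\times[y,K]$ with $K>y^+(b)$. The set $b^\circ$ misses $S(w)$ and the top row of tiles of $w$. It meets $O(w)$, and it meets $SW(w)\supseteq SW(a)$ and $SE(w)\supseteq SE(a)$. By 4-connectedness it also meets $W(w)$ and $E(w)$. So $\mathsf{dir}(b,w)=\Lambda$. Choose a probe $r'$ covering $y$. Lemma 9 gives $\mathrm{Step}(r,r')$, and $\mathrm{Start}(r')$ holds because $y<y^+(b)$.

Begin with a probe covering $\lambda$ and repeat this argument. We obtain a chain as in Lemma 7, with $y_n\in[\lambda,\lambda']$ for $n\ge1$. Since $\rho$ is nondecreasing, the resulting model of $\psi_{\rm per}$ is bounded. Lemma 4 now applies. □

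**Lemma 11.** *If $\mathcal D$ has a periodic tiling, then $\mathcal N_{\mathcal D}$ has an obstruction consisting of two simple digital regions.*

*Proof.* Take a model of $\psi_{\rm per}$ that is a finite orbit, with values $1,\dots,P$ and function $F$. Cut $[0,P+2]$ at $3/2,5/2,\dots,P-1/2$ into closed intervals $J_1,\dots,J_P$, so that $n\in J_n$. Put $a=D_{P+3}$. Let $b$ be the union of the following boxes, listed from left to right:
$$[-1,0]\times[-1,P+1],\qquad J_n\times[F(n),P+1]\quad(1\le n\le P),$$
$$[P+2,P+3]\times[0,P+1],\qquad [P+3,P+4]\times[-1,\tfrac12].$$
Consecutive boxes share a nondegenerate vertical segment, so $b$ is a simple polygon. By inspection, $\mathsf{dir}(b,a)=\Lambda$.

If $\mathrm{Start}(r)$ holds, then $y^-(r)<P+1$, and Lemma 6 gives $I_x(r)\Subset[0,P+2]$. Over $I_x(r)$, all points of $b$ have height at least $1$. To the right of $x^+(a)$, they have height at most $1/2$. Boxes $h,h'$ as in $\mathrm{Drop}$ would therefore have $y^+(h)\ge1$ and, since $b^\circ$ meets $N(h')$, $y^+(h')\le1/2$. So $\mathrm{Drop}$ is false.

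For $I\Subset[0,P+2]$, the number $\mathrm{low}(I)$ is a value of $F$. It equals $F(n)$ when $I\subseteq[n-3\varepsilon,n+3\varepsilon]$ and $1\le n\le P$. A probe that covers an integer sits at it, by Lemma 6. So Lemma 9(1) yields both hypotheses of Lemma 8, and $\mathrm{Viol}(\psi_{\rm per})$ is false.

Thus $(a,b)$ is an obstruction. Scaling by $32$ makes it digital. □

Lemmas 10 and 11 and Proposition 1 give our first lower bound.

**Theorem 2.** *$\mathrm{EXT}_2$ is undecidable for possibly incomplete basic networks, even if the only constraint between the given variables is $v\,\Lambda\,u$. This remains true if the given regions are restricted to any class of connected regions that contains the simple digital regions.*

Following [8, Dfn. 2], the relation *defined* by a network on two of its variables is the set of pairs that extend to a solution. The network $\mathcal N_{\mathcal D}$ defines $\Lambda$ on $(v,u)$ iff it has no obstruction.

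**Corollary 1.** *It is undecidable whether a possibly incomplete basic network defines the basic relation $\Lambda$. Hence it is undecidable whether two such networks define the same binary relation.*

**Corollary 2.** *There is no computable function $g$ such that every possibly incomplete basic network on $n$ variables, two of them given, that has a digital obstruction has one inside $[0,g(n)]^2$.*

*Proof.* The truth of a pattern on a given digital pair is decidable: only the order of the box sides, relative to one another and to the grid lines, matters. With such a $g$ we could therefore decide whether $\mathcal N_{\mathcal D}$ has a digital obstruction. □

### 5.4 Beyond Basic Networks

A single non-basic relation lets the chain of probes run towards the boundary of $\mathcal M(a)$.

**Theorem 3.** *$\mathrm{EXT}_k$ is $\Pi^1_1$-complete for every $k\ge2$.*

*Proof.* By Lemma 1, it suffices to prove hardness for $k=2$. Take $\mathcal B=\{v\,O\,u,\ u\,(O{:}S)\,v\}$. Let $\mu$ be the union of all basic relations that do not contain $S$. The box $\mathcal M(b)$ has type $(v,\mu)$, so Lemma 3 applies to $\mathrm{Viol}(\psi_{\rm rec})$. We show that the resulting network has an obstruction iff $\mathcal D$ has a recurrent tiling. Hardness then follows from Proposition 1.

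Let $(a,b)$ be an obstruction. The constraints in $\mathcal B$ give
$$I_x(a)=I_x(b),\qquad y^-(a)<y^-(b),\qquad y^+(a)=y^+(b).$$
So every probe $r$ satisfies $\mathrm{Start}$. For $I\Subset I_x(r)$, the set $b^\circ$ meets the strip over $I$, and hence $\mathrm{low}(I)\in[y^-(b),y^+(b))\subseteq Y$. Any box $I\times[\mathrm{low}(I),K]$ has type $(v,\mu)$. By Lemma 9(2), $\mathrm{Step}(r,r')$ holds for every probe $r'$ covering $\mathrm{low}(I)$. Thus there is an infinite chain, and Lemmas 7 and 4 give a recurrent tiling.

Conversely, suppose there is a recurrent tiling. Take a model of $\psi_{\rm rec}$ that is an infinite orbit, with function $F$. Put $J_1=[0,3/2]$ and $J_n=[n-1/2,n+1/2]$ for $n\ge2$. Let $a=D_\infty$, and let $b$ be the region obtained from $\bigcup_nJ_n\times[F(n),\infty)$.

Since $F$ is injective, $F(n)\to\infty$. So the lower boundary of $b$ is an arc ending at $(\infty,\infty)$. With the left and top edges it forms a Jordan curve, and $b$ is simple. The pair satisfies $\mathcal B$. For a probe $r$ and $I\Subset I_x(r)$, the number $\mathrm{low}(I)$ is a value of $F$, and it equals $F(n)$ if $r$ sits at $n\ge1$. By Lemmas 6, 9(1) and 8, $\mathrm{Viol}(\psi_{\rm rec})$ is false. So $(a,b)$ is an obstruction. □

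## 6 Three Given Regions

With a third given region, the non-basic relation $\mu$ can be avoided. The region $b$ now follows the graph of a continuous function, and a region $c$ marks the places where this function is to be read.

**Theorem 4.** *For every $k\ge3$, $\mathrm{EXT}_k$ is $\Pi^1_1$-complete for possibly incomplete basic networks.*

*Proof.* Let the given variables $u,v,v'$ have values $a,b,c$, and take
$$\mathcal B=\{u\,O\,v,\quad v\,O\,u,\quad v'\,(O{:}S)\,u,\quad u\,(N{:}O)\,v'\}.$$
We use the following patterns.

- $\mathrm{Step}(r,r')$: some $h$ of type $(v,\omega)$ has $I_x(h)\Subset I_x(r)$ and $I_y(h)\Subset I_y(r')$.
- $\mathrm{Start}(r)$: some $h$ of type $(v',\omega)$ has $I_x(h)\Subset I_x(r)$ and $y^+(h)<y^-(u)$.
- $\mathrm{Off}(r)$: some $h$ of type $(v',\omega)$ has $I_x(h)\Subset I_x(r)$ and $y^-(u)<y^-(h)$.
- $\mathrm{Leak}$: some probes $r,r'$ satisfy $\mathrm{Start}(r)\wedge\mathrm{Step}(r,r')\wedge\mathrm{Off}(r')$.

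Lemma 3, applied to $\mathrm{Leak}\vee\mathrm{Viol}(\psi_{\rm rec})$, gives a basic network. Again we show that it has an obstruction iff $\mathcal D$ has a recurrent tiling.

Let $(a,b,c)$ be an obstruction. Then $\mathcal M(a)=\mathcal M(b)$ and $I_x(c)=I_x(a)$, and $c^\circ$ has a point strictly below $y^-(a)$. A small box around a point of $a^\circ$ with the same abscissa is a probe satisfying $\mathrm{Start}$.

Over the interior of any probe $r$ there is a point of $b^\circ$. Every probe $r'$ covering its height satisfies $\mathrm{Step}(r,r')$. The open set $c^\circ$ meets the open strip over $r'$, so $r'$ satisfies $\mathrm{Start}$ or $\mathrm{Off}$. Since $\mathrm{Leak}$ is false, $\mathrm{Start}(r)$ implies $\mathrm{Start}(r')$. We obtain an infinite chain, and Lemmas 7 and 4 give a recurrent tiling.

Conversely, take an infinite orbit with function $F$ that is a model of $\psi_{\rm rec}$. Let $f$ be the continuous function on $[0,\infty)$ that vanishes at $0$, equals $F(n)$ on $[n-6\varepsilon,n+6\varepsilon]$ for $n\ge1$, and is linear in between. Let $\theta(x)$ be the distance from $x$ to the set of positive integers. Put $a=D_\infty$, and obtain $b$ and $c$ from the sets
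$$\{(x,y):x\ge0,\ f(x)\le y\le f(x)+\varepsilon\},$$
$$\{(x,y):x\ge0,\ \theta(x)-4\varepsilon\le(1+x)\,y\le\theta(x)-3\varepsilon\}.$$
These strips converge to the points $(\infty,\infty)$ and $(\infty,0)$, respectively. So $b$ and $c$ are simple, and the triple satisfies $\mathcal B$.

If $\mathrm{Start}(r)$ holds, then $I_x(r)$ contains a point with $\theta(x)<4\varepsilon$. By Lemma 6, $I_x(r)\subseteq[n-6\varepsilon,n+6\varepsilon]$ for some $n\ge1$. The same inclusion holds if $r$ sits at $n$. In either case, $\mathrm{Step}(r,r')$ forces $I_y(r')$ to meet $[F(n),F(n)+\varepsilon]$, so $r'$ sits at $F(n)$. By Lemma 8, $\mathrm{Viol}(\psi_{\rm rec})$ is false.

Over such an $r'$ we have $\theta\le3\varepsilon$, so $c$ has no point of positive height there. Thus $\mathrm{Leak}$ is false too, and $(a,b,c)$ is an obstruction. □

## 7 The Extension Problem for Two Variants of CDC

Two variants of the calculus are treated in [11]. In $\mathrm{CDC}_s$ all variables range over simple regions. In $\mathrm{CDC}_d$ they range over all regions, and every nonempty set of tiles is a basic relation. The proofs of Lemmas 2 and 3 work for both, since they never use connectedness of the values and they construct only simple values.

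### 7.1 Simple Regions

All the obstructions constructed above are simple, and tilings were extracted from arbitrary connected obstructions. This gives the following.

**Theorem 5.** *The lower bounds in Theorems 2, 3 and 4 hold for $\mathrm{CDC}_s$.*

### 7.2 Possibly Disconnected Regions

**Theorem 6.** *For $\mathrm{CDC}_d$ networks with arbitrary constraints, $\mathrm{EXT}_2$ is $\Pi^1_1$-hard.*

*Proof.* Call a box $r$ a probe if $a^\circ$ meets $NW(r)$ and $SE(r)$. This is a type with nonempty range. Probes still lie in $\mathcal M(a)^\circ$, and Lemma 6 used only these two tiles. The extraction of a tiling in Theorem 3, including Lemma 5, needs connectedness only for two facts:

(a) $b^\circ$ meets the strip over every $I\Subset I_x(a)$;

(b) every $y\in Y$ is covered by a probe.

We secure these by adding two disjuncts to the pattern.

The first says that there is a box $w$ with $I_x(w)\Subset I_x(u)$, whose type requires $b^\circ$ to miss its middle column of tiles. Boxes far to the right have this type. If the disjunct is false, (a) holds.

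For the second, let $(p,q)$ range over the pairs of boxes such that $a^\circ$ misses $NW(p)$ and $SE(q)$, and $p\,SE\,q$. These are three constraints that depend on $p,q$ only through their mbrs. They can be satisfied far to the southwest of $a$, so the pair can be treated as one typed variable in Lemma 3. The disjunct says that some such pair has $y^-(u)<y^-(q)$ and $y^+(p)<y^+(u)$.

Suppose it is false, and let $y\in Y$. Let $\alpha$ be the infimum of the abscissas of points of $a^\circ$ above height $y$, and $\beta$ the supremum for points below height $y$. If $\beta\le\alpha$, take $p$ with upper left corner $(\alpha,y)$ and $q$ with lower right corner $(\alpha,y)$. These would make the disjunct true. So $\alpha<\beta$, and $a^\circ$ has points $(x_1,y_1)$ and $(x_2,y_2)$ with $x_1<x_2$ and $y_2<y<y_1$. The box they span is a probe covering $y$. This proves (b).

Both disjuncts are false for the connected pair built in Theorem 3. This is clear for the first. For the second, $[y^+(p),y^-(q)]$ would contain some $y\in Y$. The horizontal line at this height meets $a^\circ$ but lies in $NW(p)\cup SE(q)$, a contradiction. □

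## 8 Conclusion

The NP upper bound for CDC consistency extends to one universally quantified region. With two such regions the extension problem is $\Pi^1_1$-complete, and it remains undecidable for possibly incomplete basic networks and simple digital regions. So although every consistent network has a small digital solution, no grid of computable size suffices to test whether all partial solutions extend. The relations definable in the sense of Liu and Li cannot be compared effectively.

Three questions remain open. We do not know the exact degree of $\mathrm{EXT}_2$ for basic networks. Our proofs for basic networks use connectedness, so they do not settle that case for $\mathrm{CDC}_d$. Finally, the reductions leave many pairs unconstrained, and they do not determine the complexity of the extension problem for complete basic networks when $k\ge2$.

## Appendix A: Proof of Lemma 1

A set of open rational boxes with bounded nonempty union $G$ *codes* the region $a=\overline G$. Every region has a code, and an open set meets $a^\circ$ iff it meets $G$. An open rational box lies in $a^\circ$ iff all its open rational subboxes meet $G$. The region is connected iff any two open rational boxes in $a^\circ$ are joined by a finite chain of such boxes, with consecutive ones overlapping. So coding a connected region is an arithmetical property. The same holds for satisfying the constraints among the given variables.

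It remains to show that extendability of a coded tuple $a_1,\dots,a_k$ is arithmetical, uniformly in the network. Suppose there are $n$ variables. The tuple extends iff some $\xi\in\mathbb R^{4n}$ lists the sides of boxes $m_1,\dots,m_n$ such that:

1. for $i\le k$, we have $m_i=\mathcal M(a_i)$, and $a_i$ satisfies its constraints with respect to the reference boxes $m_j$;
2. for $i>k$, some connected region with mbr $m_i$ satisfies its constraints with respect to these boxes.

Condition 2 is invariant under increasing homeomorphisms of the axes, so it depends only on the ordering of the sides. It is decidable from this ordering, because the region may be taken to be a union of cells of the grid of side lines [11, §4.1].

Condition 1 is a Boolean combination of statements of two forms: the interior of a tile of $m_j$ meets $a_i^\circ$, or a side of $m_i$ is strictly less, or strictly greater, than the corresponding side of $a_i$. Each defines an open subset of $\mathbb R^{4n}$, which is the union of a list of open rational boxes arithmetical in the codes.

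The suitable $\xi$ thus form a finite union of sets $U\setminus U'$, where $U,U'$ are open and given by such lists. By compactness, $U\setminus U'$ is nonempty iff some closed rational box is covered by finitely many members of the list for $U$, but not by finitely many members of the list for $U'$. This is arithmetical, at a level independent of the network. Quantifying universally over the codes gives a $\Pi^1_1$ definition of $\mathrm{EXT}_k$. □
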